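# CONSISTENT NONPARAMETRIC REGRESSION WITH WEIGHTS CHOSEN FROM THE RESPONSES

Claude

*Autonomous unpublished manuscript*

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$, and let $E(Y\mid X=x)$ be estimated by $\sum_i w_i(x)Y_i$. Stone's consistency theorem requires the weights to be determined by the $X_i$ alone. Here the $X_i$ determine only a family of weight functions, of uniformly bounded total absolute weight, and a member is chosen after the responses have been seen. For each $r\ge1$, three conditions are shown to be necessary and sufficient for $L^r$ consistency, uniformly over the family, for every response with $E|Y|^r<\infty$. Two of them are a maximal inequality and the reproduction of continuous functions. The third is combinatorial and replaces Stone's condition on the largest weight. It involves adaptive splitting, for which ordinary shattering cannot be substituted. The proof rests on a dimension-free inequality for sums with random signs. As an application, let $d\ge2$, $k_n\to\infty$ and $k_n/n\to0$. Then all localizing axis-parallel trees with at least $k_n$ observations per leaf are $L^r$ consistent, for all distributions with $E|Y|^r<\infty$, if and only if $\liminf k_n/\log n>0$.

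*Key words and phrases.* Regression function, Stone's theorem, response-dependent weights, Rademacher averages, Littlestone dimension, regression trees.

**1. Introduction.** Let $X$ be a random vector in $\mathbb R^d$ with a fixed distribution $\mu$. A *response* is a real random variable $Y$ defined jointly with $X$. The pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are always i.i.d., and $m(x)=E(Y\mid X=x)$.

Stone (1977) studied the estimators $\sum_iW_{ni}(X)Y_i$ of $m(X)$ in which $W_{ni}(X)$ is a function of $X,X_1,\dots,X_n$. For *probability weights* (nonnegative, with sum one) he found that convergence in $L^r$ holds whenever $r\ge1$ and $E|Y|^r<\infty$ exactly when three conditions are met:

- $E\sum_iW_{ni}(X)f(X_i)\le CEf(X)$ for some $C$ and all $n$ and $f\ge0$;
- the weight concentrates near $X$;
- $\max_iW_{ni}(X)\to0$ in probability.

His Theorem 1 also gives sufficient conditions for signed weights with $\sum_i|W_{ni}|$ bounded.

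Many procedures, including cross-validated smoothers, learned metrics and regression trees, use the responses to form the weights. The three conditions are then insufficient. For example, if $X$ has a density, one can satisfy them all while averaging the $k$ largest responses among the $2k$ nearest neighbors. This paper determines exactly how much freedom of choice is harmless.

A *weight family* $\mathcal W_n=\mathcal W_n(X_1,\dots,X_n)$ is a nonempty set of Borel maps $w=(w_1,\dots,w_n)$ from $\mathbb R^d$ to $\mathbb R^n$. As in the sufficiency part of Stone's theorem, it is assumed throughout that for some constant $D$

$$\sum_i|w_i(x)|\le D\qquad\text{for all } n,\ w\in\mathcal W_n \text{ and } x. \tag{1}$$

The sequence $\{\mathcal W_n\}$ is called *$r$-consistent* if

$$E\sup_{w\in\mathcal W_n}\int\Big|\sum_iw_i(x)Y_i-m(x)\Big|^r\mu(dx)\to0\qquad\text{whenever } E|Y|^r<\infty. \tag{2}$$

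It is called *consistent* if this holds for every $r\ge1$. Under (2), every rule that picks a member of $\mathcal W_n$ from the data is consistent in $L^r$. For countable families the converse also holds, since a rule can nearly attain the supremum. Thus (2) concerns all rules that use the family. A particular rule may be consistent although (2) fails.

The choice may vary with the point of estimation. Let $W_n^\theta(x)=W_n^\theta(x,X_1,\dots,X_n)$ be countably many jointly Borel weight functions. The *local family* they generate consists of the maps $x\mapsto W_n^{\theta(x)}(x)$ with $\theta(\cdot)$ Borel. For such a family, $\sup_w\int$ equals $\int\sup_\theta$ for nonnegative integrands. Stone's setting is the local family with one generator.

Suprema over $\mathcal W_n$ of integrals of nonnegative Borel functions of $w(x)$, $x$ and the data are assumed to be universally measurable. This is automatic for local families and for families with a jointly Borel parametrization by a Polish space. Statements about the quantity $\Delta$ below are understood in outer probability if necessary.

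The characterization is Theorem 1 of Section 2, and the inequality behind it is Theorem 2 of Section 3. Sections 4 and 5 treat nearest neighbor and tree weights. Earlier work is discussed in Section 6, and the theorems are proved in Sections 7–9.

**2. Consistent sequences of families.** A *split* of a set $V\subset\mathbb R^n$ is a triple $(i,a,b)$ with $a<b$ such that both

$$V^{\rm lo}=\{t\in V:t_i\le a\}\qquad\text{and}\qquad V^{\rm hi}=\{t\in V:t_i\ge b\}$$

are nonempty. Its *gap* is $b-a$.

A *splitting scheme* for a nonempty bounded set $T$ is a finite binary tree of sets with root $T$, in which the children of each internal node $V$ are the sets $V^{\rm lo}$ and $V^{\rm hi}$ of a specified split of $V$. The *value* of the scheme is the smallest sum of gaps along a path from the root to a leaf. The *splitting width* $\Delta(T)$ is the supremum of the values of all schemes.

The width is monotone under inclusion, and every split satisfies

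$$\Delta(V)\ge b-a+\min\{\Delta(V^{\rm lo}),\Delta(V^{\rm hi})\}. \tag{3}$$

Note also that $\Delta(\{0,t\})=\max_i|t_i|$.

Given a weight family and a response $Z$, set

$$T_n=\Big\{\int_Aw(x)\,\mu(dx):w\in\mathcal W_n,\ A\text{ Borel}\Big\},\qquad a_{ni}=\sup_{w\in\mathcal W_n}\int|w_i|\,d\mu,$$

$$M_{nr}(Z)=\Big(E\sup_{w\in\mathcal W_n}\int\Big|\sum_iw_i(x)Z_i\Big|^r\mu(dx)\Big)^{1/r}.$$

A vector in $T_n$ lists the total weight that each observation receives from a region $A$. Neither $T_n$ nor $a_{ni}$ involves the responses. Write $\|Z\|_r=(E|Z|^r)^{1/r}$.

THEOREM 1. *Let $r\ge1$ and let $\{\mathcal W_n\}$ satisfy* (1). *Then $\{\mathcal W_n\}$ is $r$-consistent if and only if the following three conditions hold: there is a constant $C$ such that*

$$M_{nr}(Z)\le C\|Z\|_r\qquad\text{for all } n \text{ and all responses } Z; \tag{4}$$

*for every continuous $g$ with compact support,*

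$$\sup_{w\in\mathcal W_n}\int\Big|\sum_iw_i(x)g(X_i)-g(x)\Big|\,\mu(dx)\to0\quad\text{in probability}; \tag{5}$$

*and*

$$\Delta(T_n)\to0\quad\text{in probability}. \tag{6}$$

*These conditions simplify as follows.*

(i) *For $r=1$, condition* (4) *is equivalent to the existence of a constant $C$ such that*

$$E\sum_ia_{ni}f(X_i)\le CEf(X)\qquad\text{for all } n\text{ and all Borel } f\ge0. \tag{7}$$

*Moreover,* (7) *implies* (4) *for every $r\ge1$.*

(ii) *For probability weights,* (5) *is equivalent to*

$$\sup_{w\in\mathcal W_n}\int\sum_iw_i(x)I_{\{\|X_i-x\|>a\}}\,\mu(dx)\to0\quad\text{in probability for all } a>0. \tag{8}$$

(iii) *For local families,* (6) *may be replaced by*

$$\Delta\big(\{0\}\cup\{W_n^\theta(X)\}_\theta\big)\to0\quad\text{in probability}. \tag{9}$$

COROLLARY 1. *A sequence of families of probability weights is consistent if and only if* (6), (7) *and* (8) *hold. For local families of probability weights, consistency is equivalent to* (9) *together with*

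$$E\sum_i\sup_\theta W^\theta_{ni}(X)f(X_i)\le CEf(X)$$

*for some $C$ and all $n$ and Borel $f\ge0$, and*

$$\sup_\theta\sum_iW^\theta_{ni}(X)I_{\{\|X_i-X\|>a\}}\to0\quad\text{in probability for all } a>0.$$

With one generator, (9) reads $\max_i|W_{ni}(X)|\to0$, so this is Stone's Corollary 1. His sufficient conditions for signed weights are recovered as well, because his localization and normalization hypotheses imply (5) by uniform continuity.

The dependence on $r$ in Theorem 1 is real. Let $X$ be constant, and let $\mathcal W_n$ consist of the averages of the first $k$ responses, $\sqrt n\le k\le n$. The strong law and Doob's inequality give $r$-consistency for every $r>1$. But $\sum_ia_{ni}\ge\sum_{\sqrt n\le i\le n}1/i\to\infty$, so (7) fails.

COROLLARY 2. *Let $\{U_n\}$ be probability weights that are consistent in Stone's sense, and let $B$ be a constant. Suppose every $w\in\mathcal W_n$ satisfies $\sum_iw_i=1$ and $|w_i|\le BU_{ni}$. Then* (5) *and* (7) *hold. Hence $\{\mathcal W_n\}$ is consistent if and only if* (6) *holds, or* (9) *in the local case.*

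For a particular rule, it is enough to check localization for the weights actually chosen. Call probability weights $\hat w_n$, jointly measurable in $x$ and the sample, *localizing* if

$$\sum_i\hat w_{ni}(X)I_{\{\|X_i-X\|>a\}}\to0\quad\text{in probability for all } a>0.$$

COROLLARY 3. *Suppose* (1), (4) *and* (6) *hold and $E|Y|^r<\infty$. If $\hat w_n\in\mathcal W_n$ are localizing probability weights chosen from the sample, then $\sum_i\hat w_{ni}(X)Y_i\to m(X)$ in $L^r$.*

**3. Random signs and splitting width.** Let $\sigma_1,\sigma_2,\dots$ be independent fair signs and $\xi_1,\xi_2,\dots$ independent standard exponential variables. For nonempty bounded $T\subset\mathbb R^n$ set

$$R(T)=E\sup_{t\in T}\sum_i\sigma_it_i,\qquad G_p(T)=E\sup_{t\in T}\sum_i|t_i|\,\xi_i^{\,p}.$$

THEOREM 2. *For every $p>1$ and $\delta>0$ there is a constant $K=K(p,\delta)$ such that, for all $n$ and all nonempty bounded $T\subset\mathbb R^n$,*

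$$\tfrac12\Delta(T)\le R(T)\le\delta\,G_p(T)+K\Delta(T). \tag{10}$$

*The corresponding assertion for $p=1$ is false.*

Thus, as long as $G_p$ stays bounded for some $p>1$, the quantities $R$ and $\Delta$ tend to zero together. There is no factor depending on $n$, and the coordinates may have any number of different orders of magnitude. In Theorem 1 the bound on $G_p$ comes from (4), which is itself necessary.

**4. Nearest neighbor families.** In this section $X$ has a density, so ties in Euclidean distance have probability zero. Give the $i$th nearest neighbor the weight $c_{ni}$, where $c_{n1}\ge\dots\ge c_{nn}\ge0$ have sum one. By Theorem 2 of Stone (1977), these weights are consistent if $c_{n1}\to0$ and $\sum_{i>\alpha n}c_{ni}\to0$ for all $\alpha>0$. They can then serve as $U_n$ in Corollary 2.

EXAMPLE 1 (discarding neighbors). Let $k=k_n\to\infty$, $k/n\to0$ and $0\le l=l_n\le k$. At each $x$, allow the average of any $k$ of the $k+l$ nearest responses. Corollary 2 applies with $B=2$.

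Any $l$ of these $k+l$ coordinates can be set independently to $0$ or $1/k$, so the width in (9) is at least $l/k$. A path that always takes the low branch is left with only the zero vector after $l+1$ splits, so the width is at most $(l+1)/k$. The sequence is therefore consistent exactly when $l_n/k_n\to0$.

In Example 1 the splits could be fixed in advance. Define $\Delta_0(T)$ as the supremum of $\sum_{i\in S}(b_i-a_i)$ over sets $S$ of coordinates and numbers $a_i<b_i$ such that all $2^{|S|}$ combinations of the requirements $t_i\le a_i$ and $t_i\ge b_i$ are realized in $T$. This is ordinary shattering, with the gaps summed. Although the sample is i.i.d., $\Delta_0$ cannot replace $\Delta$ in (9).

EXAMPLE 2 (ordinary shattering does not suffice). Define disjoint blocks $B_1,\dots,B_L$ as follows. The block $B_1$ has one element, and $B_{j+1}$ is a copy of the set of all subsets of

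$$\Omega_j=\{0,1\}^{B_1\cup\dots\cup B_j}.$$

Call $z\in\Omega_L$ *admissible* if, whenever $\beta\in B_{j+1}$ and $z_\beta=1$, the restriction of $z$ to the first $j$ blocks belongs to $\beta$. Put $p_\beta=1/(L|B_j|)$ for $\beta\in B_j$. Let $L=L_n\to\infty$ so slowly that $\sum_j|B_j|=o(n)$, and consider large $n$.

List the elements block by block, and assign to the $l$th element $\beta$ the neighbors of ranks $2l-1$ and $2l$. An admissible $z$ gives these two neighbors the weights $p_\beta z_\beta$ and $p_\beta(1-z_\beta)$. These probability weights generate a local family. Corollary 2 applies with $B=2$ and with $U_n$ giving $p_\beta/2$ to both ranks.

Once $z$ is fixed on the first $j$ blocks, exactly half of the coordinates in $B_{j+1}$ can be set freely. Splitting these, block after block, shows that the width in (9) is at least $1/2$. So the sequence is not $r$-consistent for any $r$.

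Nevertheless the set in (9) has $\Delta_0\le3/L\to0$. A shattered set cannot contain both ranks of a pair. Remove one of its coordinates, at a cost of at most $1/L$, and hold that coordinate high, which excludes the zero vector. What remains corresponds to a set $S$ of elements on which admissible vectors take all patterns.

Suppose $S$ has $s$ elements in the first $j$ blocks. Extend each of the $2^s$ patterns on them to an admissible vector equal to one on $S\cap B_{j+1}$. Every $\beta\in S\cap B_{j+1}$ contains the $2^s$ resulting points of $\Omega_j$. Hence

$$|S\cap B_{j+1}|\le2^{-2^s}|B_{j+1}|\le 2^{-s}|B_{j+1}|.$$

Summing over the blocks that meet $S$ gives $\sum_{\beta\in S}p_\beta\le L^{-1}(1+\frac12+\frac14+\cdots)=2/L$, as required.

**5. Tree weights.** A *tree* is a partition of $\mathbb R^d$ produced by finitely many cuts. Each cut divides one existing cell according to whether a given coordinate exceeds a given number. The final cells are the *leaves*.

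Write $N(A)=\#\{i\le n:X_i\in A\}$. A *$k$-tree* has $N(A)\ge k$ for each leaf $A$. Its weights are $w_i(x)=I_A(X_i)/N(A)$ for $x\in A$. They are localizing if, for instance, the diameter of the leaf containing $X$ tends to zero in probability.

THEOREM 3. *Let $d\ge2$ and $r\ge1$, and let the integers $1\le k_n\le n$ satisfy $k_n\to\infty$ and $k_n/n\to0$. The following are equivalent.*

(a) *For every distribution of $(X,Y)$ with $E|Y|^r<\infty$, and every sequence of $k_n$-trees chosen from the sample whose weights $\hat w_n$ are localizing, $\sum_i\hat w_{ni}(X)Y_i\to m(X)$ in $L^r$.*

(b) $\liminf_nk_n/\log n>0$.

*Under* (b), *the conclusion of* (a) *also holds for localizing averages of finitely many $k_n$-trees.*

The proof shows that (6) needs only $k_n\to\infty$. The logarithm comes from the maximal inequality (4).

**6. Related work.** Stone's theorem has been extended to Wasserstein loss by Dombry, Modeste and Pic (2023). Györfi, Pestov, Walk and Weiss (2026) weaken its first condition for nearest neighbors in metric spaces, given higher moments. In both papers the weights ignore the responses. Hatko (2015, Section 5.1) showed by example that this restriction cannot simply be deleted.

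For response-dependent weights there are sufficient conditions for particular classes:

- Data-dependent partitions are treated by Gordon and Olshen (1980), Lugosi and Nobel (1996) and, for bounded responses, Nobel (1996).
- Forests are treated by Scornet, Biau and Vert (2015) and Wager and Walther (2015).
- Bettinger, Portier and Saumard (2026) treat averages over sets from a Vapnik–Chervonenkis class, with Lipschitz $m$ and sub-Gaussian noise.
- Breiman, Friedman, Olshen and Stone (1984, Chapter 12) obtain $L^r$ consistency for shrinking cells, which may be more general than boxes, when $k_n/\log n\to\infty$. Theorem 3 gives the exact condition for axis-parallel trees.

I know of no earlier necessary and sufficient conditions for general weight families.

When all coordinates have a common scale, the link between uniform laws of large numbers, random signs and ordinary shattering is classical. See Vapnik and Chervonenkis (1971), Elton (1983), Talagrand (1987) and Mendelson and Vershynin (2003). Theorem 2 is a counterpart for arbitrary scales, and Example 2 shows why a different parameter is needed.

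That parameter is adapted from online learning. Splitting trees and the potential argument based on (3) come from Littlestone (1988). A version with margins appears in Rakhlin, Sridharan and Tewari (2015), and gaps are summed along paths by Attias et al. (2023).

Several other steps also have known sources. The lower bound in (10) follows the random path argument of Ben-David, Pál and Shalev-Shwartz (2009). Proposition 7 applies the information bound of Russo and Zou (2016) at each scale, in the spirit of Asadi, Abbe and Verdú (2018). Propositions 2 and 3 adapt Stone's necessity arguments, and the final approximation step in Section 7 follows his sufficiency proof.

**7. Proof of Theorem 1.** This section uses Theorem 2, which is proved independently in Section 8. By Minkowski's and Jensen's inequalities, $M_{nr}$ is a seminorm and $M_{n1}\le M_{nr}$. The symbol $\sigma$ denotes a fair sign independent of $X$.

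PROPOSITION 1. *Condition* (7) *implies* (4) *for every $r\ge1$. Condition* (4) *with $r=1$ implies* (7).

PROOF. By (1) and Hölder's inequality, $|\sum_iw_iZ_i|^r\le D^{r-1}\sum_i|w_i||Z_i|^r$. With $f(x)=E(|Z|^r\mid X=x)$, condition (7) therefore gives

$$M_{nr}(Z)^r\le D^{r-1}E\sum_ia_{ni}f(X_i)\le CD^{r-1}E|Z|^r.$$

For the second assertion take $Z=f(X)\zeta$, where $\zeta$ is independent of $X$ and equals one with probability $\varepsilon$ and zero otherwise. If $\zeta_i$ is the only nonzero one among $\zeta_1,\dots,\zeta_n$, the supremum in $M_{n1}(Z)$ equals $a_{ni}f(X_i)$. Hence

$$\varepsilon(1-\varepsilon)^{n-1}E\sum_ia_{ni}f(X_i)\le M_{n1}(Z)\le C\varepsilon Ef(X).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

PROPOSITION 2. *If $\{\mathcal W_n\}$ is $r$-consistent, then* (4) *holds.*

PROOF. Let $U$ be uniform on $(0,1)$ and independent of $X$. Every pair $(X,Z)$ has the distribution of $(X,\psi(X,U))$ for some Borel $\psi$. So it suffices to work in the Banach space of those $\psi$ with $\|\psi(X,U)\|_r<\infty$.

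Each $M_{nr}$ is continuous on this space, since $M_{nr}(Z)\le Dn^{1/r}\|Z\|_r$. By (2), $\limsup_nM_{nr}(Z)\le\|E(Z\mid X)\|_r<\infty$ for each $Z$ in it. The uniform boundedness principle gives (4). ∎

PROPOSITION 3. *For probability weights,* (5) *and* (8) *are equivalent.*

PROOF. Condition (8) implies (5) because $g$ is bounded and uniformly continuous.

Conversely, let $B$ be a ball of radius $a/3$. Choose a continuous $g$ with values in $[0,1]$ that equals one on $B$ and vanishes outside the concentric ball of radius $2a/3$. For $x\in B$,

$$\sum_iw_i(x)I_{\{\|X_i-x\|>a\}}\le g(x)-\sum_iw_i(x)g(X_i).$$

So (5) gives (8) with the integral restricted to $B$. Finitely many such balls cover all but an arbitrarily small part of the mass of $\mu$. ∎

PROPOSITION 4. *If $M_{n1}(\sigma)\to0$, then* (6) *holds. If* (6) *holds and* (4) *holds for some $r\ge1$, then $M_{n1}(\sigma)\to0$. For local families both statements remain true with* (9) *in place of* (6).

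PROOF. Let $T$ be $T_n$ or, in the local case, the set in (9). In either case $\sum_i|t_i|\le D$ on $T$. For $z\in\mathbb R^n$,

$$\sup_{t\in T_n}t\cdot z=\sup_{w\in\mathcal W_n}\int(w(x)\cdot z)^+\mu(dx).$$

For the set in (9), the same identity holds after the left side is integrated over $X$. Thus every symmetric response $Z$ independent of $X$ satisfies

$$E\sup_{t\in T}\sum_it_iZ_i\le M_{n1}(Z)\le2E\sup_{t\in T}\sum_it_iZ_i. \tag{11}$$

Taking $Z=\sigma$ and using $\Delta(T)\le2R(T)$ proves the first statement.

For the second, recall the contraction principle: applying a 1-Lipschitz function to each coordinate of a set does not increase $R$ (Ledoux and Talagrand (1991), proof of Theorem 4.12). Take the $\xi_i$ and $\sigma_i$ independent of each other and of the predictors, and note that $E\xi_i^2=2$. Centering and symmetrization, then contraction, and then (11) and (4) give

$$
\begin{aligned}
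EG_2(T)&\le2D+2E\sup_{t\in T}\sum_i\sigma_i|t_i|\xi_i^2\\
&\le2D+2E\sup_{t\in T}\sum_i\sigma_it_i\xi_i^2\le2D+2C\|\xi_1^2\|_r.
\end{aligned}
$$

This bound does not depend on $n$. Also $\Delta(T)\le2R(T)\le2D$, so the outer expectation of $\Delta(T)$ tends to zero. By (10),

$$\limsup_nER(T)\le\delta\,(2D+2C\|\xi_1^2\|_r)$$

for every $\delta>0$. Now apply (11) with $Z=\sigma$. ∎

PROPOSITION 5. *Suppose* (4) *holds and $M_{n1}(\sigma)\to0$. If $E|Y|^r<\infty$, then $M_{nr}(Y-m(X))\to0$.*

PROOF. First let $Z$ be a response with $|Z|\le B$ and $E(Z\mid X)=0$. Given the sample, draw independent signs $\sigma_i$ with means $Z_i/B$. Given $X_1,\dots,X_n$ alone, these signs are independent and fair.

The map $z\mapsto\sup_w\int|w(x)\cdot z|\,\mu(dx)$ is convex, so Jensen's inequality gives $M_{n1}(Z)\le BM_{n1}(\sigma)$. Therefore

$$M_{nr}(Z)^r\le(DB)^{r-1}M_{n1}(Z)\to0.$$

In general, let $Y'$ be a bounded truncation of $Y$ and put $Z=Y'-E(Y'\mid X)$. By (4) and the bounded case,

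$$\limsup_nM_{nr}(Y-m(X))\le C\|Y-m(X)-Z\|_r\le2C\|Y-Y'\|_r.$$

The right side can be made arbitrarily small. ∎

PROOF OF THEOREM 1. Suppose the sequence is $r$-consistent. Proposition 2 gives (4), and the response $g(X)$ gives (5). The response $\sigma$ gives $M_{n1}(\sigma)\to0$. Hence (6) holds, and so does (9) in the local case.

Conversely, assume (4), (5) and either (6) or, in the local case, (9). Let $E|Y|^r<\infty$ and $\varepsilon>0$. Choose a continuous $g$ with compact support such that $\|m(X)-g(X)\|_r\le\varepsilon$, and write

$$
\begin{aligned}
\sum_iw_i(x)Y_i-m(x)={}&\sum_iw_i(x)(Y_i-m(X_i))+\sum_iw_i(x)(m-g)(X_i)\\
&+\Big(\sum_iw_i(x)g(X_i)-g(x)\Big)+(g-m)(x).
\end{aligned} \tag{12}
$$

Measure each term by $(E\sup_w\int|\cdot|^r\,d\mu)^{1/r}$. The first tends to zero by Propositions 4 and 5. The second is at most $C\varepsilon$, and the fourth is at most $\varepsilon$. The third is pointwise bounded by $(D+1)\sup|g|$, so it tends to zero by (5). This proves (2).

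Assertions (i) and (ii) are Propositions 1 and 3, and (iii) has just been shown. ∎

PROOF OF THE COROLLARIES. Corollary 1 is immediate.

In Corollary 2, the one-member families $\{U_n\}$ satisfy (7) and (8). The bound $a_{ni}\le B\int U_{ni}\,d\mu$ then gives (7) for $\mathcal W_n$. Condition (5) follows from

$$\Big|\sum_iw_i(x)g(X_i)-g(x)\Big|\le B\sum_iU_{ni}(x)|g(X_i)-g(x)|.$$

For Corollary 3, put $w=\hat w_n$ in (12). The third term tends to zero in $L^r$ by localization, and the other three are bounded as before. ∎

**8. Proof of Theorem 2.** The lower bound comes first.

PROPOSITION 6. $\Delta(T)\le2R(T)$.

PROOF. Fix a splitting scheme and a point in each of its leaf sets. Walk down from the root, going high on a plus sign and low on a minus sign. Use $\sigma_i$ the first time coordinate $i$ is split along the path, and a fresh independent fair sign at every later split of $i$. Each step is fair given the earlier ones. Let $t$ be the point at the leaf reached.

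The event of reaching a given node is independent of $\sigma_i$ if $i$ has not been split above that node. This has two consequences. First, $E[\sigma_it_i;\ i\text{ is never split}]=0$. Second, if $c_i$ is the midpoint of the first gap met in coordinate $i$, then $E[\sigma_ic_i;\ i\text{ is split}]=0$.

Consider the later splits of $i$ at which the walk moves in the direction $\sigma_i$. Both sides of each split are nonempty, so the intervals $(a,b)$ of these splits are disjoint and lie between the first such interval and $t_i$. Hence $\sigma_i(t_i-c_i)$ is at least half the first gap plus the sum of these later gaps.

Each later split of $i$ goes in the direction $\sigma_i$ with conditional probability $1/2$. So $E\sigma_it_i$ is at least half the expected sum of all gaps met in coordinate $i$. Summing over $i$ shows that $R(T)$ is at least half the value of the scheme. ∎

For the upper bound it suffices to treat finite $T$, since $R(T)$ is the supremum of $R$ over finite subsets and $\Delta$ and $G_p$ are monotone.

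It also suffices, at the cost of a factor two, to treat $T\subset[0,\infty)^n$. Indeed, let $T^+$ and $T^-$ be the sets of positive and negative parts of vectors in $T$. Then $R(T)\le R(T^+)+R(T^-)$ and $G_p(T^\pm)\le G_p(T)$. Every split in a scheme for $T^\pm$ has $a\ge0$, so the same splits form a scheme for $\pm T$. Thus $\Delta(T^\pm)\le\Delta(T)$.

Accordingly, let $T\subset[0,\infty)^n$ be finite, with $T\ne\{0\}$, and put $G=G_p(T)$. Since $E\xi_i^p\ge1$, every $t\in T$ has $\sum_it_i\le G$. Let $\tau\in T$ be a function of the signs that maximizes $\sum_i\sigma_it_i$. The plan is to identify $\tau$ approximately, largest coordinates first, by questions whose answers have little entropy.

Fix $\eta,\varepsilon\in(0,1/2)$. Put $b_j=b_0(1-\eta)^j$ for $j\ge-1$, where $b_0$ exceeds all coordinates of all points of $T$. Choose $J$ so that $b_{J-1}$ is below all positive coordinates of points of $T$.

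Initially every index is *open*. At stage $j=1,\dots,J$, visit the open indices $i$ in increasing order. Let $P'$ denote conditional probability given all earlier answers. Step $(j,i)$ has one of three types.

- **Type A.** If $P'(\tau_i\ge b_{j-1})\le\varepsilon$, ask whether $\tau_i\ge b_{j-1}$. Close $i$ if so.
- **Type B.** Otherwise, if $P'(\tau_i\le b_j)\le\varepsilon$, ask whether $\tau_i>b_j$. Close $i$ if so.
- **Type C.** Otherwise, ask which of $\tau_i\le b_j$, $\;b_j<\tau_i<b_{j-1}$ and $\tau_i\ge b_{j-1}$ holds. Close $i$ in the last two cases.

Let $S_j$ be the set of indices closed at stage $j$. An index still open after stage $j$ has $\tau_i<b_{j-1}$. Hence $b_j<\tau_i<b_{j-2}$ for $i\in S_j$, and $\tau_i=0$ if $i$ is never closed. Put $u_i=b_j$ for $i\in S_j$, and $u_i=0$ if $i$ is never closed. Then

$$0\le\tau_i-u_i\le2\eta\tau_i. \tag{13}$$

Given the earlier answers, let $q_{ji}$ be the probability that step $(j,i)$ closes $i$, and let $h_{ji}$ be the entropy of the distribution of its answer. Both are zero if $i$ is already closed. Then

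$$E\sum_{j,i}b_jq_{ji}=E\sum_iu_i\le G. \tag{14}$$

Define the weighted entropy

$$H=E\sum_{j,i}b_jh_{ji}=H_A+H_B+H_C,$$

where the three terms collect the steps of each type.

PROPOSITION 7. $R(T)\le3\eta G+\eta^{-2}H$.

PROOF. Let $\rho_j$ be the record of answers through stage $j$, and let $\pi_j$ be its probability mass function. The record determines $S_j$. For a fixed set $S$,

$$E\exp\Big(\eta\sum_{i\in S}\sigma_i-\tfrac12\eta^2|S|\Big)\le1.$$

Bounding the term for the actual record by the sum over all possible records gives

$$E\Big[\pi_j(\rho_j)\exp\Big(\eta\sum_{i\in S_j}\sigma_i-\tfrac12\eta^2|S_j|\Big)\Big]\le1.$$

Jensen's inequality and the chain rule for entropy now yield

$$\eta E\sum_{i\in S_j}\sigma_i\le\tfrac12\eta^2E|S_j|+E\sum_{l\le j}\sum_ih_{li}.$$

Multiply by $b_j/\eta$ and sum over $j$, using $\sum_{j\ge l}b_j\le b_l/\eta$. This gives $E\sum_i\sigma_iu_i\le\eta G/2+\eta^{-2}H$. By (13), replacing $u$ by $\tau$ costs at most $2\eta G$. ∎

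Write $h(q)=-q\log q-(1-q)\log(1-q)$.

PROPOSITION 8. $H_B\le2h(\varepsilon)G$ *and* $H_C\le(\log3)\Delta(T)/(\varepsilon\eta)$.

PROOF. At a step of type B, $q_{ji}\ge1-\varepsilon>1/2$. So $h_{ji}\le h(\varepsilon)\le2h(\varepsilon)q_{ji}$, and (14) gives the first bound.

Let $V$ be the set of points of $T$ compatible with the answers so far. The number $\Delta(V)$ starts at $\Delta(T)$, never increases, and stays nonnegative.

At a step of type C, $(i,b_j,b_{j-1})$ is a split of $V$ with gap at least $\eta b_j$. Each of $V^{\rm lo}$ and $V^{\rm hi}$ becomes the next compatible set with conditional probability greater than $\varepsilon$. By (3), the conditional expected decrease of $\Delta(V)$ is at least $\varepsilon\eta b_j$. Therefore

$$\varepsilon\eta\,E\sum_{(j,i)\text{ of type C}}b_j\le\Delta(T).$$

Finally, $h_{ji}\le\log3$. ∎

Steps of type A are rarely answered positively, but there may be very many of them. They are controlled by $G$.

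PROPOSITION 9. *There is a function $\omega$, depending only on $p>1$, such that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$ and*

$$H_A\le\omega(\varepsilon)(1+\eta^{-1})G.$$

PROOF. Put $Q_{ji}=\sum_{l\le j}q_{li}$. Summing the geometric series and using (14) gives

$$E\sum_{j,i}b_jQ_{ji}\le G/\eta. \tag{15}$$

Let $\varphi(s)=(\log^+(1/s))^p$. It will be shown that

$$E\sum_{j,i}b_jq_{ji}\varphi(Q_{ji})\le G, \tag{16}$$

where terms with $q_{ji}=0$ are omitted.

The left side depends only on the distribution of the record, so the record may be generated in a different way. Take independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. Put

$$F_{ji}=1-\prod_{l\le j}(1-q_{li}),\qquad F_{0i}=0,$$

where the $q_{li}$ are the same functions of the earlier answers as before. At step $(j,i)$, close the open index $i$ if $U_i\le F_{ji}$. At a step of type C, use independent auxiliary randomness to choose between the two closing answers with the correct conditional probabilities.

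The event that a specified record precedes step $(j,i)$ is a product event in $U_1,\dots,U_n$ and the auxiliary variables. If $i$ is open, its only constraint on $U_i$ is $U_i>F_{j-1,i}$. So $i$ closes with conditional probability

$$\frac{F_{ji}-F_{j-1,i}}{1-F_{j-1,i}}=q_{ji},$$

and the new record has the original distribution. In particular, the vector $u$ it determines is still dominated coordinatewise by a point of $T$.

If $i\in S_j$, then $U_i\le F_{ji}\le Q_{ji}$. The number $Q_{ji}$ is determined before the answer at step $(j,i)$, and $\varphi$ is nonincreasing. Hence the left side of (16) equals

$$E\sum_j\sum_{i\in S_j}b_j\varphi(Q_{ji})\le E\sum_iu_i\varphi(U_i)\le E\sup_{t\in T}\sum_it_i\varphi(U_i).$$

The last expression is $G$, because $\log(1/U_i)$ is standard exponential. This proves (16).

Now define

$$\omega(\varepsilon)=\sup_{0<q\le\varepsilon}\ \log(e/q)\,\max\Big\{\sqrt q,\ \big(\tfrac12\log(1/q)\big)^{-p}\Big\}.$$

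Since $p>1$, $\omega(\varepsilon)\to0$. For $0<q\le\varepsilon$ and $Q>0$,

$$h(q)\le q\log(e/q)\le\omega(\varepsilon)\big(q\varphi(Q)+Q\big).$$

Indeed, the first summand on the right suffices when $Q\le\sqrt q$, and the second when $Q>\sqrt q$. Apply this at each step of type A and use (15) and (16). ∎

PROOF OF THEOREM 2. By Propositions 7–9,

$$R(T)\le\Big(3\eta+\frac{2h(\varepsilon)+\omega(\varepsilon)(1+\eta^{-1})}{\eta^2}\Big)G+\frac{\log3}{\varepsilon\eta^3}\,\Delta(T).$$

Choose first $\eta$ and then $\varepsilon$ so that the coefficient of $G$ is at most $\delta/2$. With the reductions above and Proposition 6, this proves (10).

For $p=1$, take $2^k$ disjoint sets of $k$ coordinates each. Let $T$ consist of $0$ and the indicator vectors of these sets divided by $k$. Every split has gap at most $1/k$ and a one-point high side, so $\Delta(T)\le1/k$. With probability at least $1-e^{-1}$ one of the sets carries only plus signs, so $R(T)\ge1-e^{-1}$.

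Since $Ee^{\xi_1/2}=2$, Jensen's inequality gives

$$G_1(T)\le(2/k)\log(2^k\cdot2^k)=4\log2.$$

As $1-e^{-1}>\frac45\log2$, no constant $K$ works for $\delta=1/5$ and all $k$. ∎

**9. Proof of Theorem 3.** Let $\mathcal W_n$ consist of the weights of all $k_n$-trees and their finite averages. By convexity, the averages change neither $a_{ni}$ nor $M_{n1}$, so only single trees need be considered in bounding these quantities. Write $\mu_n(A)=N(A)/n$.

PROPOSITION 10. *If $k_n\to\infty$, then* (6) *holds for every $\mu$.*

PROOF. A $k_n$-tree has at most $L=\lfloor n/k_n\rfloor=o(n)$ leaves. Let $\mathcal C$ be the class of sets that are unions of leaves of a tree with at most $L$ leaves.

Fix $n$ points. A tree with $l$ leaves has at most $4^l$ possible shapes, $d^l$ assignments of coordinates to its cuts, and $\binom{n+l}{l}$ lists of leaf counts. These data determine the partition of the points, because each cut sends to its lower side a prescribed number of points with the smallest values of a prescribed coordinate. So $\mathcal C$ picks out at most

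$$\Pi=L(8d)^L\binom{n+L}{L}=e^{o(n)}$$

subsets of the points.

Put $\gamma=(2\log(2\Pi)/n)^{1/2}$, which tends to zero. The maximal inequality for finitely many sums with random signs, together with symmetrization, gives

$$E\sup_{A\in\mathcal C}\Big|\frac1n\sum_i\sigma_iI_A(X_i)\Big|\le\gamma,\qquad E\sup_{A\in\mathcal C}|\mu_n(A)-\mu(A)|\le2\gamma.$$

For a $k_n$-tree with leaves $A$ and weights $w$,

$$\int\Big|\sum_iw_i\sigma_i\Big|\,d\mu\le\sum_A|\mu(A)-\mu_n(A)|+\sum_A\Big|\frac1n\sum_i\sigma_iI_A(X_i)\Big|.$$

Grouping the leaves by sign bounds each sum by twice the corresponding supremum over $\mathcal C$. Thus $M_{n1}(\sigma)\le6\gamma$, and Proposition 4 applies. ∎

PROPOSITION 11. *If $\liminf k_n/\log n>0$, then* (7) *holds for every $\mu$.*

PROOF. The relative deviation inequality of Vapnik and Chervonenkis, in the form proved by Anthony and Shawe-Taylor (1993), is as follows. If a class of sets picks out at most $\Pi'$ subsets of any $2n$ points, then

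$$P\big(\mu(A)-\mu_n(A)>\varepsilon\sqrt{\mu(A)}\ \text{ for some } A\text{ in the class}\big)\le4\Pi' e^{-n\varepsilon^2/4}.$$

For boxes one may take $\Pi'=(2n+1)^{2d}$.

Let $\Gamma=\sup_A(n\mu(A)-2N(A))^+$, the supremum being over boxes. If $n\mu(A)-2N(A)>s>0$, then

$$\mu(A)-\mu_n(A)>\tfrac12(\mu(A)+s/n)\ge\sqrt{\mu(A)s/n}.$$

Hence $P(\Gamma>s)\le4(2n+1)^{2d}e^{-s/4}$, and so $E\Gamma\le8d\log(2n+1)+10$.

Replacing $X_i$ by an independent copy changes $\Gamma$ by at most 2, so $E(\Gamma\mid X_i)\le E\Gamma+2$. If $A$ is the leaf containing $X_i$, then $\int w_i\,d\mu=\mu(A)/N(A)$. Thus $a_{ni}\le(2+\Gamma/k_n)/n$, and

$$E\sum_ia_{ni}f(X_i)\le\Big(2+\frac{8d\log(2n+1)+12}{k_n}\Big)Ef(X).$$

The coefficient is bounded in $n$. ∎

PROOF OF THEOREM 3. Under (b), Propositions 1, 10 and 11 and Corollary 3 give (a) and its extension to averages.

Suppose now that (b) fails. A counterexample will be built in the first two coordinates, the others being zero.

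*The distribution.* Integers $1=n_0<n_1<\cdots$ are chosen recursively. At step $l\ge1$ write $n=n_l$, $k=k_n$, $\lambda=\frac14\log n$ and $J=\lceil\sqrt n\,\rceil$. In the square $(2^{-l},2^{1-l})^2$ place a translated and scaled copy of the points

$$u=(0,0),\qquad v_j=(j,J+1-j),\quad1\le j\le J.$$

Give $u$ the mass $2k/n$ and each $v_j$ the mass $\lambda/n$. Let $\pi_l$ be the total mass in this square. Choose $n_l$ so that:

- $k/\log n\le4^{-l}$;
- $n_{l-1}\pi_l\le2^{-l-1}$;
- with probability at least $1-1/l$, each atom in the earlier squares receives at least $k$ of $n$ observations.

This is possible because $\liminf k_n/\log n=0$ and $k_n/n\to0$. Put the remaining mass, which is at least $1/2$, at $(2,2)$.

Let $Y=f(X)$, where $f\ge0$ vanishes except at the points $u$, and $f(u)^r\mu(\{u\})=2^{-l}$ in the $l$th square. Then $E|Y|^r=1$ and $m=f$.

*A likely event.* At sample size $n=n_l$, let $\mathcal E_l$ be the event that:

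- the later squares contain no observation;
- the atom $(2,2)$, every atom in the earlier squares, and $u$, $v_1$ and $v_J$ each receive at least $k$ observations;
- some $v_j$ receives none.

The first requirement fails with probability at most $n_l\sum_{l'>l}\pi_{l'}\le2^{-l-1}$. The second holds with probability tending to one, by construction and Chebyshev's inequality, since $k\to\infty$ and $\lambda/k\to\infty$.

The number of empty $v_j$ has mean $J(1-\lambda/n)^n\sim n^{1/4}$. Its variance is at most its mean, because the indicators are pairwise negatively correlated. Hence $P(\mathcal E_l)\to1$.

*The trees.* The atoms have distinct first coordinates, and can be listed in decreasing order of that coordinate. By default, cut them off one at a time in this order, for as long as both the atom and the remainder contain at least $k_n$ observations.

When $n=n_l$ and $\mathcal E_l$ occurs, use instead the following tree. Cut off $(2,2)$ and the atoms of the earlier squares one at a time. Let $v_j$ be the first empty point, so that $1<j<J$. Cut off the part of the remaining cell to the right of $v_j$, which contains $v_J$. Then cut off the part above $v_j$, which contains $v_1$. The last leaf contains $u$ and $v_j$, and all its observations lie at $u$.

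In both cases the result is a $k_n$-tree. Each fixed atom is the only atom in its leaf with probability tending to one, so the weights are localizing. On $\mathcal E_l$, however, the estimate at $v_j$ is $f(u)$, while $m(v_j)=0$. The integrated $r$th power error is then at least

$$\frac\lambda n\,f(u)^r=2^{-l}\frac{\lambda}{2k}\ge2^{l-3}.$$

Its expectation is unbounded, so (a) fails. ∎
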